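# Optimal Data Contamination Tests and the Limits of Conformal Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A data buyer who screens external agents has only a small trusted sample to compare them with. Conformal data contamination tests decide, without distributional assumptions, whether an agent's contamination factor exceeds a threshold. We determine how much data this decision requires, and show that conformal tests can require polynomially more than necessary. Consider distributions on $d$ cells, a fixed positive threshold, and alternatives at a fixed distance $\epsilon$ from the null. The optimal number of trusted datapoints is of order $d^{1-1/L}$, where the integer $L$ jumps at an explicit infinite sequence of values of $\epsilon$. At this trusted sample size, order $d$ datapoints from the agent are necessary and sufficient. The optimum is attained by a new *block contamination test*. It is valid at every sample size and gives false discovery rate control across agents. We also determine the optimal rate among conformal contamination tests, over all learned scores and all monotone combination rules. It is $d^{1-1/M}$ with $M$ of order $L^2$, and the Storey-type test attains it.

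## 1 Introduction

Data owners turn to external agents when their own data is scarce. The same scarce data is their only reference for judging what is on offer. Vejling et al. (2025) formulated this judgement as a test of whether an agent's contamination factor exceeds a tolerated level. They proposed four tests, each of which learns a score and combines the resulting conformal p-values. They established validity and compared power by simulation. Two questions remain: how much trusted data does contamination testing need, and does a well-chosen conformal test make full use of it?

**Data contamination model:** The buyer has $n$ independent *trusted* datapoints from an unknown distribution $P$. An agent independently supplies $m$ independent datapoints from $Q=(1-\pi)P+\pi P'$. Here $P'$ is arbitrary and $\pi$ is the smallest weight for which such a decomposition exists (Blanchard et al., 2010). Fix a threshold $\pi_{\rm th}\in(0,1)$ and put $\mu=1-\pi_{\rm th}$. Then $\pi\le\pi_{\rm th}$ holds exactly when $Q\ge\mu P$ as measures.

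Uniform power requires a limit on the complexity of the sample space. As is usual in distribution testing, we take it to consist of $d$ cells, with probabilities $p_i$ and $q_i$. The total variation distance from $Q$ to the set of tolerated mixtures is
$$\Delta=\Delta(P,Q)=\sum_{i=1}^d(\mu p_i-q_i)_+ .$$
For a fixed $\epsilon\in(0,\mu)$ we test
$$H_0:\ \pi\le\pi_{\rm th}\quad(\text{equivalently }\Delta=0)\qquad\text{against}\qquad H_1:\ \Delta\ge\epsilon .$$

**Challenges:** Two neighbouring problems suggest very different answers. At threshold zero the null is $P=Q$, and order $\sqrt d$ trusted datapoints suffice when $m$ is of order $d$ (Bhattacharya & Valiant, 2015; Diakonikolas & Kane, 2016). For the null ${\rm TV}(P,Q)\le\pi_{\rm th}$, order $d/\log d$ are needed even if $Q$ is known (Valiant & Valiant, 2011; Canonne et al., 2022). The contamination null lies between the two. The best previous general guarantee we know comes from estimating $\Delta$, which uses order $d/\log d$ datapoints from each sample (Liu & Oh, 2019).

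**Main Contributions:**

- We find the optimal trusted sample size up to a constant factor. For explicit numbers $\mu=\epsilon_1>\epsilon_2>\cdots\to0$, it is $d^{1-1/L}$ when $\epsilon_L<\epsilon<\epsilon_{L-1}$. Thus all the exponents $1/2,2/3,3/4,\dots$ occur at every positive threshold.
- We show that no polynomial saving is possible for the agent's sample. It must have size $d^{1-o(1)}$ for any $n$, and order $d$ at the optimal $n$.
- We construct a test that attains both sizes, and also the optimal error exponent up to a constant factor. It screens $K$ agents with finite-sample false discovery rate (FDR) control, at the cost of a factor $(\log K)^{1/L}$ in trusted data.
- We find the optimal trusted sample size among conformal contamination tests. It is $d^{1-1/M}$ with $M\asymp L^2$, which is polynomially larger for all sufficiently small $\epsilon$. Put differently, order $d^{1-1/L}$ trusted datapoints can detect distances of order $L^{-2}$, while conformal tests only detect distances of order $L^{-1}$.

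**Other related works:** Combination tests for conformal p-values were studied by Bates et al. (2023), and scores learned on the pooled calibration and test data by Marandon et al. (2024). Lee et al. (2025) control the FDR for batches at threshold zero. Rates for mixture proportion estimation (Scott, 2015; Ramaswamy et al., 2016) and for lower confidence bounds on total variation (Inouzhe, 2026) are obtained by finding a set or function that separates the two distributions. For testing $P=Q$, Gerber et al. (2023) proved that learning such a set is minimax optimal. Our results show that this principle fails for the contamination null. Aliakbarpour et al. (2019) give sublinear mixture tests when the contaminating distribution is known, can be sampled, or is structured. Here it is unrestricted.

Several of our tools are established ones. Lower bounds from matching moments and counting collisions go back to Raskhodnikova et al. (2009) and Valiant (2011). Wu & Yang (2019) use Chebyshev polynomials in this context. The rate $d^{1-1/L}$ is that of estimating the Rényi entropy of integer order $L$ (Acharya et al., 2017), where $L$ is part of the problem statement. Our extremal polynomials are of Bernstein–Szegő type (Szegő, 1975), and the value $\epsilon_2$ follows from the mean–variance bound of Scarf (1958). Counting sample labels in groups formed without looking at the labels is the idea of the cross-match test (Rosenbaum, 2005).

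## 2 Preliminaries

***Notations:*** We write $[d]=\{1,\dots,d\}$ and $x_+=\max(x,0)$. The Chebyshev polynomials of the first and second kind are $\mathsf T_k$ and $\mathsf U_k$. The quantity
$$\Lambda_L=n^L/d^{L-1}$$
is the order of the expected number of $L$-fold collisions among $n$ uniform draws from $[d]$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\pi_{\rm th}$, $\epsilon$ and the order $L$ or $M$ in question. They may change between occurrences. Limits are taken as $d\to\infty$.

### 2.1 Minimax risk and multiple testing

The minimax risk, over all randomized tests $\phi$, is
$$\mathcal R(n,m,d)=\inf_\phi\Big\{\sup_{H_0}\mathbb E\phi+\sup_{H_1}\mathbb E(1-\phi)\Big\}.$$

An *e-value* is a statistic $\hat e\ge0$ with $\mathbb E\hat e\le1$ under the null. Suppose that the Benjamini–Hochberg (BH) procedure at level $\alpha$ is applied to $\min(1,1/\hat e_k)$, $k\in[K]$, and makes $R$ rejections. Each rejected $k$ then has $\hat e_k\ge K/(\alpha R)$. The false discovery proportion is therefore at most $(\alpha/K)\sum_{k\text{ null}}\hat e_k$, and the FDR is at most $\alpha$ under any dependence (Wang & Ramdas, 2022).

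### 2.2 Conformal contamination tests

Each datapoint carries an independent uniform mark, which a score may use for randomization and for breaking ties.

**Definition 2.1.** A *conformal contamination test* proceeds as follows.

1. It splits the trusted sample into $\ell$ training and $n-\ell$ calibration datapoints. It splits the agent's sample into a training part, possibly empty, and a test part.
2. It chooses a score $\hat s$ in any way from the training parts, the unordered pool of calibration and test datapoints, and independent randomness. Almost surely, the scores in the pool have no ties.
3. For each test datapoint $j$ it computes
$$\hat p_j=\frac{1+\#\{\text{calibration scores below the score of }j\}}{n-\ell+1}.$$
4. It rejects with probability $\phi(\hat p_1,\hat p_2,\dots)$, where $\phi$ is symmetric and nonincreasing in each argument.

The test has *level* $\alpha$ if $\mathbb E\phi\le\alpha$ whenever the calibration and test scores are independent samples from continuous distributions $F$ and $F'$ with $F'\ge\mu F$ as measures.

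This class contains the Storey and Quantile tests of Vejling et al. (2025). With $\alpha$ read as the actual size, it also contains every test that rejects for small values of $\sum_jG(\hat p_j)$ with $G$ nondecreasing, such as their Fisher and Sum tests. It allows their positive-unlabeled scores and places no limit on computation. The Storey test uses the statistic $\sum_j\mathbb 1[\hat p_j>\lambda]$. Its p-value is the distribution function of this statistic when $\pi=\pi_{\rm th}$ and all outliers score below all inliers.

## 3 Proposed testing procedure

The test is built from one polynomial. For $L\ge2$ and $t>0$ let
$$f_1(t)=\coth(t)\cosh((L-1)t),\qquad f_2(t)=\sinh((L-1)t),$$
and define
$$\epsilon_1=\mu,\qquad \epsilon_L=\Big(\min_{t>0}\Big\{\frac{f_1(t)^2}{\mu}+\frac{f_2(t)^2}{\pi_{\rm th}}\Big\}\Big)^{-1}.\tag{1}$$
The expression in braces diverges at $0$ and at $\infty$, so the minimum is attained at some $t_*$. The expression increases strictly with $L$, so $\epsilon_L$ decreases strictly. Put $A=\epsilon_Lf_1(t_*)/\mu$ and $B=\epsilon_Lf_2(t_*)/\pi_{\rm th}$, and let
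$$g(x)=(x-1)\big(A\sqrt x\,\mathsf U_{L-2}(\sqrt x)+B\,\mathsf T_{L-1}(\sqrt x)\big)^2=\sum_{j=0}^L\gamma_jx^j.\tag{2}$$
By the parity of the Chebyshev polynomials, $g$ is a polynomial in $x$. It has $\gamma_L>0$ and is nonpositive on $[0,1]$.

> **Procedure 1 (block contamination test).**
>
> **Input:** the two samples, a block length $L\ge2$, an integer $N$, a probability $\rho\in(0,1)$, and a stake $0<\kappa\le1/(2G_*)$, where $G_*=\max\{L\sum_j|\gamma_j|,\,1+B^2\}$.
>
> 1. Set $\bar\mu=\rho+(1-\rho)\mu$ and $\theta=\rho/\bar\mu$.
> 2. Draw independent Bernoulli($\rho$) labels $\xi_1,\dots,\xi_N$. At time $t$, take the next trusted datapoint if $\xi_t=1$ and the next agent datapoint otherwise. If a sample runs out, return $\hat e=0$.
> 3. Within each cell, group the datapoints in order of arrival into blocks of $L$. At most $L-1$ are left over per cell.
> 4. Give a block containing $H$ trusted datapoints the payoff
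> $$G=L\sum_{j=0}^L\gamma_j\,\theta^{L-j}\binom Hj\Big/\binom Lj .$$
> Give a leftover datapoint with label $\xi$ the payoff $G=(1+B^2)\theta^{L-1}(\xi-\theta)$.
>
> **Output:** $\hat e=\prod(1+\kappa G)$, the product being over all blocks and leftover datapoints.

A block in cell $i$ has expected payoff $L\theta^Lg(x_i)$, where
$$x_i=\frac{\bar\mu p_i}{\rho p_i+(1-\rho)q_i}.$$
The null says exactly that $x_i\le1$ in every cell. Under the null, no block has a positive expected payoff.

**Complexity:** Once $g$ is known, the test makes one pass over $N$ datapoints and keeps two counters per cell. No score is trained.

**Limitations:** The test is valid on any sample space, with any finite partition chosen independently of the two samples, because $Q\ge\mu P$ passes to the cells. Its power guarantee concerns the value of $\Delta$ on that partition. Our rates are sharp in $d$ for fixed $\pi_{\rm th}$ and $\epsilon$, and we have not optimized the constants. When $\epsilon$ is exactly a jump point, our results only place the rate between the two adjacent ones.

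## 4 Main results

We begin with the guarantees for Procedure 1.

**Theorem 4.1.** *Let $L\ge2$.*

*(i) For all $n,m,d$ and all admissible inputs, $\hat e$ is an e-value for $H_0$.*

*(ii) Let $\epsilon>\epsilon_L$. There are an integer $C$ and constants $c,\kappa>0$ with the following property. If $n\le cd$, $m\ge N=Cd$ and $\rho=n/(2N)$, then under $H_1$, for every $\alpha\in(0,1)$,*
$$\mathbb P(\hat e<1/\alpha)\le\alpha^{-1}e^{-c\Lambda_L}+e^{-n/6}.$$

*Proof.* See Section A.2. ∎

The next theorem shows that no test does better.

**Theorem 4.2.** *Let $L\ge2$ and $\epsilon_L<\epsilon<\epsilon_{L-1}$.*

*(i) Uniformly over $n\le cd$ and $m\ge Cd$,*
$$(1-o(1))\exp\Big(-C\frac{n^L}{d^{L-1}}\Big)\le\mathcal R(n,m,d)\le3\exp\Big(-c\frac{n^L}{d^{L-1}}\Big).$$
*The lower bound holds for every $m$, even if $Q$ is known to be uniform.*

*(ii) If $n=O(d^{1-1/L})$ and $m=o(d)$, then $\mathcal R(n,m,d)\to1$.*

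*(iii) If $m\le d^{1-\delta}$ for a fixed $\delta>0$, then $\mathcal R(n,m,d)\to1$ for any $n$, even if $P$ is known to be uniform.*

*Proof.* See Section A.3. ∎

**Remark 4.3.** With $o(d^{1-1/L})$ trusted datapoints spread over $d$ cells, no cell is seen $L$ times. The sample then carries information only about the first $L-1$ moments of $\mu p_i/q_i$. Under the null this ratio lies in $[0,1]$. Lemma A1 shows that $\epsilon_L$ is the largest violation that is compatible with the first $L$ moments of a null, and that $g$ exposes every larger one. From the agent's side, the null leaves $q_i/p_i$ unbounded above. Any number of its moments can therefore be imitated, which explains (iii).

For $K$ agents with distributions $Q_1,\dots,Q_K$, run Procedure 1 once per agent with the same trusted sample. Then apply BH at level $\alpha$ to the values $\min(1,1/\hat e_k)$. This gives a guarantee to the agents and another to the buyer.

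**Corollary 4.4.** *The FDR is at most $\alpha$ at all sample sizes. In the setting of Theorem 4.1(ii), let $\delta\in(0,1)$ and suppose also that*
$$n\ge C\,d^{1-1/L}\big(\log(2K/(\alpha\delta))\big)^{1/L}.$$
*Then, with probability at least $1-\delta$, every retained agent has $\Delta(P,Q_k)<\epsilon$. In particular, $\mu\,\mathbb E_Pf\le\mathbb E_{Q_k}f+\epsilon$ for every retained $k$ and every loss $f:[d]\to[0,1]$.*

*Proof.* The FDR bound follows from Theorem 4.1(i) and Section 2.1. Every agent with $\hat e_k\ge K/\alpha$ is rejected. Apply Theorem 4.1(ii) at level $\alpha/K$, take a union bound over the agents, and use $n\ge\Lambda_L$. ∎

Conformal tests are governed by a different sequence. For $M\ge1$ let
$$\epsilon_M^{\rm conf}=\sup\big\{\mathbb E(Y-1)_+:\ Y\ge0\text{ finitely supported},\ \mathbb EY=\mu,\ \mathbb EY^M\le\mathbb EY^{M-1}\big\}.\tag{3}$$
We have $\epsilon_1^{\rm conf}=\mu$. The sequence is nonincreasing, because $\mathbb EY^{j+1}/\mathbb EY^j$ is nondecreasing in $j$ by the Cauchy–Schwarz inequality.

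**Theorem 4.5.** *Let $M\ge2$ and $\alpha\in(0,1)$.*

*(i) Let $\epsilon<\epsilon_{M-1}^{\rm conf}$ and $n\le cd$. For every $m$ and every conformal contamination test of level $\alpha$, there is an alternative in $H_1$, with $Q$ uniform, at which the power is at most $\alpha+C\Lambda_M+o(1)$.*

*(ii) Let $\epsilon>\epsilon_M^{\rm conf}$ and $\delta\in(0,1)$. There is a constant $C$, depending also on $\alpha$ and $\delta$, with the following property. If $d$ is large, $n\ge Cd^{1-1/M}$ and $m\ge Cd$, then the Storey test of level $\alpha$, with a suitable score and $\lambda$, has power at least $1-\delta$ throughout $H_1$.*

*Proof.* See Section A.4. ∎

**Remark 4.6.** For (i), we construct a random alternative under which no score can rank calibration datapoints above test datapoints more successfully than happens under one particular null. The following intuition explains the gap between the two theorems. A score can favour cells that were seen $j$ times, which amounts to averaging $x^j(x-1)$, and it can combine such terms only with nonnegative weights. The factor that multiplies $x-1$ in (2) is nonnegative as a function, but for $L\ge3$ its coefficients have both signs.

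The last theorem compares the two sequences. Put $\psi(j)=\min\{1/j,\sqrt{\pi_{\rm th}/j}\}$.

**Theorem 4.7.** *We have $\epsilon_2^{\rm conf}=\epsilon_2=(\sqrt{\pi_{\rm th}}-\pi_{\rm th})/2$, and $\epsilon_L^{\rm conf}>\epsilon_L$ for every $L\ge3$. For all $k\ge1$,*
$$\tfrac16\,\mu\psi(k^2)\le\epsilon_{k+1}\le\mu\psi(k^2),\qquad \tfrac1{12}\,\mu\psi(k)\le\epsilon_{k+1}^{\rm conf}\le2\mu\psi(k).$$
*Consequently, if $L$ and $M$ are the least integers with $\epsilon_L<\epsilon$ and $\epsilon_M^{\rm conf}<\epsilon$, then $M/L^2$ lies between two positive universal constants.*

*Proof.* See Section A.5. ∎

**Selecting the test:** For $\epsilon>\epsilon_2$, the Storey test with a suitable score already has the optimal rate. For all sufficiently small $\epsilon$, every conformal test loses a power of $d$. Away from the jump points, no monotone combination rule has a better rate than Storey's.

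The block test can be run without knowing $\epsilon$. Average its e-values over $L\ge2$, $N=2^jd$ and $\kappa=2^{-i}/G_*$, for $i,j\ge1$, with weights $2^{-(L-1)-i-j}$. The average is an e-value. The proof of Theorem 4.1(ii) allows any sufficiently large constant $N/d$ and any sufficiently small $\kappa$. The average is therefore at least a constant multiple of an e-value with the optimal rate.

## 5 Numerical illustration

For $\pi_{\rm th}=0.1$, Eq. (1) gives $\epsilon_2\approx0.108$, $\epsilon_3\approx0.047$ and $\epsilon_4\approx0.027$. In Eq. (3), taking $Y=0.75$ or $1.15$ with probabilities $5/8$ and $3/8$ shows that $\epsilon_3^{\rm conf}\ge0.056$. Taking $Y=0.8$ or $1.1$ with probabilities $2/3$ and $1/3$ shows that $\epsilon_5^{\rm conf}\ge0.033$. The trusted sample sizes therefore have the following orders.

| $\epsilon$ | Optimal test | Best conformal test |
|---|---|---|
| $0.20$ | $d^{1/2}$ | $d^{1/2}$ |
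| $0.05$ | $d^{2/3}$ | at least $d^{3/4}$ |
| $0.03$ | $d^{3/4}$ | at least $d^{5/6}$ |

## 6 Conclusion

Tolerating any fixed amount of contamination forces the buyer to inspect a nearly linear amount of the agent's data. The trusted sample can still be polynomially smaller, with an exponent given by Eq. (1). At small distances, this exponent cannot be reached by scoring datapoints one at a time and combining their conformal p-values monotonically, but it is reached by testing them in blocks. Distances that shrink with $d$, and the gains available when some agents are known to be clean, remain to be studied.

## Appendix A Theoretical details and proofs

### A.1 The moment problem

Let $h(x)=A^2x+B^2(1-x)$.

**Lemma A1.** *Let $L\ge2$.*

*(a) We have $h(\mu)=\epsilon_L$, and $g(x)+h(x)\ge(x-1)_+$ for all $x\ge0$.*

*(b) There are finitely supported $X\in[0,1]$ and $Y\ge0$ with $\mathbb EX=\mu$, with $\mathbb EX^j=\mathbb EY^j$ for all $j\le L$, and with $\mathbb E(Y-1)_+=\epsilon_L$.*

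*Proof.* (a) The identity $h(\mu)=\epsilon_L$ follows from (1) and the definitions of $A$ and $B$. Put
$$g_1(x)=A\sqrt x\,\mathsf T_{L-1}(\sqrt x)+B(x-1)\mathsf U_{L-2}(\sqrt x),\qquad g_2(x)=A\sqrt x\,\mathsf U_{L-2}(\sqrt x)+B\,\mathsf T_{L-1}(\sqrt x).$$
For $x\in[0,1]$, de Moivre's formula gives
$$\big(A\sqrt x+{\rm i}B\sqrt{1-x}\big)\big(\sqrt x+{\rm i}\sqrt{1-x}\big)^{L-1}=g_1(x)+{\rm i}\sqrt{1-x}\,g_2(x).\tag{A.1}$$
Taking squared moduli yields $g+h=g_1^2$. This is a polynomial identity in $\sqrt x$, so it holds for all $x\ge0$. It also holds with any real numbers in place of $A$ and $B$. It proves the inequality on $[0,1]$.

For $x=\cosh^2t>1$ we have $g_1(x)=\sinh(t)\,(Af_1(t)+Bf_2(t))$. The function $f_1$ is a product of log-convex functions, and $f_2$ is convex. Hence $Af_1+Bf_2$ is convex on $(0,\infty)$. By the choice of $A$ and $B$, it has value $1$ and derivative $0$ at $t_*$. So $g_1(x)^2\ge\sinh^2t=x-1$, with equality at $x_{-1}:=\cosh^2t_*$.

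(b) As $x$ decreases from $1$ to $0$, each of the $L$ factors on the left of (A.1) turns monotonically through a right angle. So there are points $1=x_0>x_1>\dots>x_L=0$ at which the product is real for even $j$ and imaginary for odd $j$. For $j\in\{-1,0,\dots,L\}$ we thus have
$$g_1(x_j)^2=h(x_j)\quad(j\text{ even}),\qquad g_1(x_j)^2=(x_j-1)_+\quad(j\text{ odd}).$$

The divided-difference weights $\omega_j=\prod_{k\ne j}(x_j-x_k)^{-1}$ on these $L+2$ points annihilate all polynomials of degree at most $L$. They are positive for odd $j$ and negative for even $j$. Let $Y$ take the odd-indexed values and $X$ the even-indexed values, with probabilities proportional to $|\omega_j|$. Their moments agree up to order $L$. With $\nu=\mathbb EX$,
$$\mathbb E(Y-1)_+=\mathbb Eg_1(Y)^2=\mathbb Eg_1(X)^2=\nu A^2+(1-\nu)B^2 .$$

It remains to show that $\nu=\mu$. Take any $(A',B')$ on the line $A'f_1(t_*)+B'f_2(t_*)=1$, and form $g_1^2$ from $(A',B')$. This polynomial has degree at most $L$. It is at least $(x-1)_+$ on the support of $Y$, and at most $A'^2x+B'^2(1-x)$ on $[0,1]$. Hence
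$$\mathbb E(Y-1)_+\le\nu A'^2+(1-\nu)B'^2 .$$
So $(A,B)$ minimizes the right side along the line. The first-order condition is $\nu A/f_1(t_*)=(1-\nu)B/f_2(t_*)$. This reads $\nu/\mu=(1-\nu)/(1-\mu)$, so $\nu=\mu$. ∎

### A.2 The block contamination test

*Proof of Theorem 4.1.* Extend both samples to infinite independent sequences, and let $e$ be the output of Procedure 1 on them. Since $\theta\le1$, every payoff satisfies $|G|\le G_*$. Thus $e>0$ and $\hat e\le e$, with equality unless a sample runs out.

Let $I_t$ be the cell observed at time $t$. The pairs $(I_t,\xi_t)$ are independent copies of a pair $(I,\xi)$ with
$$\mathbb P(I=i)=r_i:=\rho p_i+(1-\rho)q_i,\qquad\mathbb P(\xi=1\mid I=i)=\theta x_i,\qquad x_i=\bar\mu p_i/r_i .$$
Cells with $r_i=0$ can be ignored. Since $r_i(x_i-1)=(1-\rho)(\mu p_i-q_i)$,
$$\mathbb Ex_I=\bar\mu,\qquad\mathbb E(x_I-1)_+=(1-\rho)\Delta,\qquad\theta x_i\le1.\tag{A.2}$$

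Condition on $I_1,\dots,I_N$. The blocks are then fixed, and the payoffs are independent. A block in a cell with $x_i=x$ has $H\sim{\rm Bin}(L,\theta x)$, so $\mathbb E\binom Hj/\binom Lj=(\theta x)^j$. Therefore
$$\begin{aligned}\text{block:}&\quad\mathbb EG=L\theta^Lg(x),&&\mathbb E|G|\le G_*\theta^L(1+x^L),\\ \text{leftover:}&\quad\mathbb EG=(1+B^2)\theta^L(x-1),&&\mathbb E|G|\le G_*\theta^L(1+x).\end{aligned}\tag{A.3}$$
Under $H_0$ all $x_i$ lie in $[0,1]$, so all these means are nonpositive. This proves (i).

For (ii), put $\chi=\epsilon-\epsilon_L$ and
$$\varphi(x)=(x-1)_+-h(x)-\chi(1+x)/8 .$$
By Lemma A1(a), $g-\varphi$ is strictly positive on $[0,\infty)$. It is continuous and asymptotic to $\gamma_Lx^L$. So for all sufficiently small $\kappa$,
$$g(x)-2\kappa G_*^2(1+x^L)\ge\varphi(x)\qquad(x\ge0).$$
Next, $(1+B^2)(x-1)+h(x)=x-1+A^2x\ge(x-1)_+-1$. So for all sufficiently small $\kappa$,
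$$(1+B^2)(x-1)-2\kappa G_*^2(1+x)\ge\varphi(x)-1\qquad(x\ge0).$$

For $|y|\le1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. Each payoff therefore satisfies
$$\mathbb E(1+\kappa G)^{-1}\le\exp\big(-\kappa\,\mathbb EG+2\kappa^2G_*\mathbb E|G|\big).$$
There are fewer than $Ld$ leftover datapoints. Combining the last three displays with (A.3) gives
$$\mathbb E[1/e\mid I_1,\dots,I_N]\le\exp\Big(\kappa\theta^L\Big(Ld-\sum_{t=1}^N\varphi(x_{I_t})\Big)\Big).\tag{A.4}$$

We have $h(\bar\mu)=(1-\rho)\epsilon_L+\rho A^2$. Under $H_1$, Eq. (A.2) then gives
$$\mathbb E\varphi(x_I)\ge(1-\rho)\chi-\rho A^2-\chi/4\ge\chi/2,$$
provided $\rho$ is small, which $n\le cd$ ensures.

Let $y=\kappa\theta^L\varphi(x_I)$, and choose $C_0$ with $|\varphi(x)|\le C_0(1+x)$. By (A.2), $|y|\le2C_0\kappa$ and $\mathbb E|y|\le2C_0\kappa\theta^L$. For small $\kappa$ it follows that
$$\mathbb E\exp(-y)\le1-\mathbb Ey+\mathbb Ey^2\le\exp(-\kappa\theta^L\chi/4).$$
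Take $N=Cd$ with $C\ge8L/\chi$. Since $\theta\ge\rho=n/(2N)$, Eq. (A.4) yields
$$\mathbb E[1/e]\le\exp(-\kappa\chi N\theta^L/8)\le\exp(-c\Lambda_L).$$

The agent's sample cannot run out, because $m\ge N$. The trusted sample runs out with probability $\mathbb P({\rm Bin}(N,\rho)>n)\le\exp(-n/6)$, by the Chernoff bound. Markov's inequality for $1/e$ completes the proof. ∎

### A.3 Lower bounds for all tests

Let $(U,V)$ be a finitely supported pair of nonnegative random variables with $\mathbb EU=\mathbb EV=1$. Call it a *null pair* if $V\ge\mu'U$ for some $\mu'>\mu$. Call it a *far pair* if $\mathbb E(\mu U-V)_+>\epsilon$.

Each pair defines a prior on $(P,Q)$. Start from the law of $d$ independent copies $(U_i,V_i)$ and reweight it in proportion to $(\sum_iU_i)^n(\sum_iV_i)^m$. Then put $p_i=U_i/\sum_jU_j$ and $q_i=V_i/\sum_jV_j$. The reweighting cancels the denominators in the likelihood. Hence a trusted sequence with cell counts $(a_i)$ and an agent sequence with cell counts $(b_i)$ have marginal probability proportional to
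$$\prod_{i=1}^d\mathbb E\big[U^{a_i}V^{b_i}\big].\tag{A.5}$$

**Lemma A2.** *For each null (respectively far) pair there are $c,C>0$ with the following property. Suppose that $n\le cd$ or $U\equiv1$, and that $m\le cd$ or $V\equiv1$. Then, with prior probability at least $1-Ce^{-cd}$, the pair $(P,Q)$ lies in $H_0$ (respectively $H_1$) and $p_i,q_i\le C/d$ for all $i$.*

*Proof.* The conclusions hold whenever the empirical law of the $(U_i,V_i)$ lies in a small fixed neighbourhood of the law of $(U,V)$. In that neighbourhood, $\sum_iU_i$ and $\sum_iV_i$ are also at least $d/2$. Before reweighting, the complementary event has probability at most $Ce^{-c_0d}$, by Hoeffding's inequality.

Let $u_*$ be an upper bound for $U$ and $V$. For large $d$, the reweighting density is at most $2(2u_*)^{n+m}$. The exponent $n$ can be omitted if $U\equiv1$, and $m$ can be omitted if $V\equiv1$. Choosing $c$ small relative to $c_0$ proves the claim. ∎

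Let $\mathbb P_0$ and $\mathbb P_1$ be the marginal laws of the data under a null pair and a far pair that satisfy the conditions of Lemma A2. Suppose that their products (A.5) agree on an event $\mathcal G$. Then $\mathbb P_0$ and $\mathbb P_1$ are proportional on $\mathcal G$. Every test has $\mathbb E_0\phi+\mathbb E_1(1-\phi)\ge\sum\min(\mathbb P_0,\mathbb P_1)$, the sum being over all outcomes. Therefore
$$\mathcal R(n,m,d)\ge\min\{\mathbb P_0(\mathcal G),\mathbb P_1(\mathcal G)\}-Ce^{-cd}.\tag{A.6}$$

*Proof of Theorem 4.2.* For the upper bound in (i), apply Theorem 4.1 and reject when $\hat e\ge\exp(c\Lambda_L/2)$. Since $n\ge\Lambda_L$, the two error probabilities sum to at most $3\exp(-c'\Lambda_L)$ for some $c'>0$.

For the lower bounds, we first fix finitely supported $X$ and $Y$ with
$$0\le X<1,\quad Y\ge0,\quad\mathbb EX=\mu,\quad\mathbb EX^j=\mathbb EY^j\ \ (j\le L-1),\quad\mathbb E(Y-1)_+>\epsilon.\tag{A.7}$$
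If $L=2$, take $X\equiv\mu$ and $Y\in\{0,\mu/\eta\}$ with mean $\mu$ and $\eta$ small. If $L\ge3$, take the variables of Lemma A1(b) for $L-1$ and apply the map $x\mapsto(1-\eta)x+\eta\mu$ to both. This preserves the equality of moments. Since $\epsilon<\epsilon_{L-1}$, it gives (A.7) for small $\eta$.

*(i)* Use the null pair $(X/\mu,1)$ and the far pair $(Y/\mu,1)$. Their products (A.5) agree on the event $\mathcal G$ that no cell contains $L$ or more trusted datapoints.

We use the Lovász local lemma in the following form (Alon & Spencer, 2016, Lemma 5.1.1). Suppose that each of $J$ events is mutually independent of all but at most $D$ of the others and has probability at most $z(1-z)^D$. Then none of them occurs with probability at least $(1-z)^J$.

Fix $P$ with all $p_i\le C/d$. For each set of $L$ trusted datapoints, consider the event that they share a cell. It has probability at most $z/2$, where $z=2(C/d)^{L-1}$. We can take $D=Ln^{L-1}$, and $J\le n^L$. If $n/d$ is small, then $zD\le1/2$ and the lemma applies. It gives $\mathbb P(\mathcal G\mid P)\ge\exp(-C'\Lambda_L)$.

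By Lemma A2 and (A.6), $\mathcal R\ge\exp(-C'\Lambda_L)-Ce^{-cd}$. Since $\Lambda_L=(n/d)^Ld$, the second term is negligible relative to the first once $n/d$ is below a small constant.

*(ii)* Let $\Theta=\mathbb EY^L-\mathbb EX^L$. We add a few heavier cells that cancel this difference. Choose $\eta\in(0,1/2)$ with $(1-\eta)\mathbb E(Y-1)_+>\epsilon$. Choose $\tau\in(0,1)$ with $\mu+\tau(Y-\mu)<1$. Define $v\ge1$ by $\eta\tau^Lv^{L-1}=1-\eta$. Put
$$(U,V)=\begin{cases}(X/\mu,\ 1)&\text{with probability }1-\eta,\\ \big(v(\mu+\tau(Y-\mu))/\mu,\ v\big)&\text{with probability }\eta/v,\\ (0,0)&\text{otherwise.}\end{cases}$$
This is a null pair. Exchanging $X$ and $Y$ gives a far pair.

The moments $\mathbb E[U^aV^b]$ of the two pairs agree for $a\le L-1$ and all $b$. They also agree for $(a,b)=(L,0)$, where the difference is
$$\mu^{-L}\big(1-\eta-\eta\tau^Lv^{L-1}\big)\Theta=0.$$
So (A.6) applies to the event that no cell has both $a_i\ge L$ and $a_i+b_i\ge L+1$. By a union bound and Lemma A2, this event fails with probability at most $Cn^L(n+m)/d^L+o(1)=o(1)$.

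*(iii)* Fix $J$ with $J/(J+1)>1-\delta$. Take $v_1\in(\mu,1)$ and $v_j=s^{j-1}$ for $2\le j\le J+1$, where $s$ is large. By Lagrange interpolation, $f(0)=\sum_j\omega_jf(v_j)$ for every polynomial $f$ of degree at most $J$, where
$$\omega_j=\prod_{k\ne j}\frac{v_k}{v_k-v_j}$$
has sign $(-1)^{j-1}$. Writing $\mathsf D_v$ for the point mass at $v$, the positive measures
$$\sum_{j\text{ odd}}\omega_j\mathsf D_{v_j}\qquad\text{and}\qquad\mathsf D_0+\sum_{j\text{ even}}|\omega_j|\mathsf D_{v_j}$$
thus have the same moments of orders $0,\dots,J$.

As $s\to\infty$ we have $\omega_1\to1$, while $|\omega_j|v_j\sim v_1\prod_{2\le k<j}(v_k/v_j)\to0$ for $j\ge3$. So the common total mass tends to $1$, and the common first moment tends to $v_1<1$. Normalize both measures. Then mix each, with a small weight $\eta$, with the same point mass in $[1,\infty)$, placed so that the mean becomes $1$.

For large $s$ this gives $V\ge v_1>\mu$ and $V'$ with $\mathbb P(V'=0)\ge1-2\eta$, whose first $J$ moments agree. If $\mu(1-2\eta)>\epsilon$, then $(1,V)$ is a null pair and $(1,V')$ is a far pair. Apply (A.6) to the event that no cell contains more than $J$ agent datapoints. It fails with probability at most $Cm^{J+1}/d^J+o(1)=o(1)$. ∎

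### A.4 Conformal contamination tests

*Proof of Theorem 4.5(i).* By (3) there is a finitely supported $Y\ge0$ with $\mathbb EY=\mu$, $\mathbb EY^{M-1}\le\mathbb EY^{M-2}$ and $\mathbb E(Y-1)_+>\epsilon$. Write $\beta_j=\mathbb EY^j$. The ratios $\beta_{j+1}/\beta_j$ are nondecreasing, so
$$\beta_{j+1}/\beta_j\ge\mu\quad(j\ge0),\qquad\beta_{j+1}/\beta_j\le1\quad(j\le M-2).\tag{A.8}$$
Draw $(P,Q)$ from the prior of the far pair $(Y/\mu,1)$. Call a cell *crowded* if it contains at least $M$ trusted datapoints, counting both training and calibration data.

Condition on everything the score may use. List the pooled datapoints by decreasing score, and let $S$ be the set of positions of the calibration datapoints. The agent's data are uniform and the marks are independent. By (A.5), the conditional law of $S$, on sets of size $n-\ell$, is therefore proportional to
$$W(S)=\prod_i\beta_{a_i(S)},$$
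where $a_i(S)$ is the resulting number of trusted datapoints in cell $i$.

*A switching bound.* Reveal the positions one at a time. Suppose that $u$ calibration and $v$ test datapoints remain just before position $k$. Let $\delta_k$ be the conditional probability that $k\in S$ and its cell is crowded. We claim that
$$\mathbb P(k\in S\mid\text{past})\le\frac u{u+\mu v}+\delta_k.\tag{A.9}$$
This is clear if $u=0$ or $v=0$, so assume that both are positive. Among the sets consistent with the past, let $\mathcal A$ contain those in which $k\in S$ and its cell is not crowded. Let $\mathcal B$ contain those with $k\notin S$.

Given $S\in\mathcal A$, replace $k$ by any of the $v$ later test positions. This gives a set $S'\in\mathcal B$. If the two positions share a cell, then $W(S')=W(S)$. Otherwise, let $a\le M-1$ and $a'$ be the trusted counts of their cells under $S$. By (A.8),
$$\frac{W(S')}{W(S)}=\frac{\beta_{a-1}}{\beta_a}\cdot\frac{\beta_{a'+1}}{\beta_{a'}}\ge\mu .$$
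Each $S'\in\mathcal B$ arises in at most $u$ ways. Hence $\mu v\,\mathbb P(\mathcal A\mid\text{past})\le u\,\mathbb P(\mathcal B\mid\text{past})$. The two probabilities sum to at most one, which gives (A.9).

*Comparison with a null.* Let the negatives of the calibration scores be exponential with rate $1$, and the negatives of the test scores exponential with rate $\mu$. This is a pair of the type studied by Lehmann (1953). It satisfies the null, because $\mu e^{-\mu t}\ge\mu e^{-t}$ for $t\ge0$. Let $S^*$ be the set of calibration positions under this null. By lack of memory, when $u$ calibration and $v$ test scores remain, the next position belongs to $S^*$ with probability exactly $u/(u+\mu v)$.

Generate $S$ and $S^*$ position by position from a common sequence of independent uniform variables. In each process, position $k$ is included when the $k$-th uniform falls below its conditional inclusion probability. Say that step $k$ *fails* if $k\in S$ although the uniform exceeds $u/(u+\mu v)$, with $u,v$ taken from the process $S$. By (A.9), some step fails with probability at most $\sum_k\mathbb E\delta_k$.

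If no step fails, then $|S\cap[k]|\le|S^*\cap[k]|$ for every $k$. Indeed, whenever the two counts are equal, the processes have the same $(u,v)$, so the next position can enter $S$ only if it enters $S^*$. For every $j$, the $j$-th highest test score then has no more calibration scores above it under $S$ than under $S^*$. The ordered conformal p-values are thus at least as large under $S$. Since $\phi$ is symmetric, nonincreasing and of level $\alpha$,
$$\mathbb E\phi\le\alpha+\sum_k\mathbb E\delta_k .$$

The last sum is the expected number of calibration datapoints in crowded cells. For $a\ge M$ we have $a\le M\binom aM$. By Lemma A2, the sum is therefore at most
$$M\binom nM(C/d)^{M-1}+Cne^{-cd}\le C'\Lambda_M+o(1).$$
The prior gives $H_1$ probability $1-o(1)$, so some alternative has power at most $\alpha+C'\Lambda_M+o(1)$. ∎

*Proof of Theorem 4.5(ii).* The proof has three steps.

*Step 1: a margin.* There is $\eta_0\in(0,\epsilon/2)$ such that every finitely supported $Y\ge0$ with $|\mathbb EY-\mu|\le\eta_0$ and $\mathbb E(Y-1)_+\ge\epsilon-\eta_0$ satisfies
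$$\mathbb EY^M\ge(1+\eta_0)\,\mathbb EY^{M-1}.\tag{A.10}$$
To see this, suppose that such a $Y$ violates (A.10), and put $Y'=Y/(1+\eta_0/\mu)$. Then $\mathbb EY'^M\le\mathbb EY'^{M-1}$, $\mathbb EY'\le\mu$ and $\mathbb E(Y-Y')\le\eta_0$. Mixing the law of $Y'$ with a point mass at $1$, of weight at most $2\eta_0/\pi_{\rm th}$, makes the mean exactly $\mu$. The mixture is admissible in (3), so
$$\epsilon_M^{\rm conf}\ge(1-2\eta_0/\pi_{\rm th})(\epsilon-2\eta_0).$$
This is false for small $\eta_0$.

*Step 2: learning a region.* Fix $0<\eta\le\eta_0/2$ with $(1+\eta_0)^{-1}+\eta\le(1-\eta)(1-2\eta)$. Using its mark, move each datapoint to a uniformly random cell with probability $\eta$. This can be made part of the score, and it lowers $\Delta$ by at most $\eta$. We may therefore assume that $p_i,q_i\ge\eta/d$ and $\Delta\ge\epsilon-\eta$. By ignoring surplus data, we may also assume that $n$ is even and of exact order $d^{1-1/M}$, with $\Lambda_M$ exceeding a large constant.

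Use half of each sample for training. Put $N=\lceil M/\eta^2\rceil d$ and $\rho=n/(4N)$. Interleave the training halves as in step 2 of Procedure 1, for a Poisson($N$) number of steps. For $m\ge4N$ they run out with probability $o(1)$, so we may treat them as infinite.

Use the notation of Section A.2. The cell counts $N_i$ are independent Poisson($Nr_i$) variables, and $Nr_i\ge M/\eta$. Form $J_i=\lfloor N_i/(M-1)\rfloor$ blocks of length $M-1$ in cell $i$. Let $w_i$ be the fraction of them that consist entirely of trusted datapoints, with $w_i=0$ if $J_i=0$. The $w_i$ are independent.

From $\mathbb E(N_i+1)^{-1}\le1/(Nr_i)$ we obtain
$$\mathbb P(J_i=0)\le\frac M{Nr_i}\le\eta,\qquad\mathbb E\big[J_i^{-1};J_i\ge1\big]\le\frac{2M}{Nr_i}.$$
With $z_i=(\theta x_i)^{M-1}$, conditioning on $N_i$ then gives
$$(1-\eta)z_i\le\mathbb Ew_i\le z_i,\qquad{\rm Var}(w_i)\le\frac{3Mz_i}{Nr_i}.$$

Let $\Sigma_0=\sum_ir_iw_i$, $\Sigma_1=\sum_ir_ix_iw_i$ and $\sigma=\theta^{M-1}\mathbb Ex_I^M$. Since $\rho\to0$, Eq. (A.2) shows that Step 1 applies to $x_I$ for large $d$. Using $\theta x_i\le1$ and $N\theta\ge n/4$, we get
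$$\mathbb E\Sigma_1\ge(1-\eta)\sigma,\qquad\mathbb E\Sigma_0\le\frac\sigma{1+\eta_0},\qquad{\rm Var}(\Sigma_0),\ {\rm Var}(\Sigma_1)\le\frac{12M\sigma}n .$$
Also $\mathbb Ex_I^M\ge\mathbb E(x_I-1)_+\ge\epsilon/2$, so $n\sigma\ge c\Lambda_M$. By Chebyshev's inequality, with probability $1-O(1/\Lambda_M)$, both sums are within $\eta\sigma$ of their means. On this event, $\Sigma_0\le(1-\eta)\Sigma_1$ and $\Sigma_1\ge\sigma/2$.

Write $P(w)=\sum_ip_iw_i$ and $Q(w)=\sum_iq_iw_i$. Then $\Sigma_1=\bar\mu P(w)$ and $\Sigma_1-\Sigma_0=(1-\rho)(\mu P(w)-Q(w))$. Since $\bar\mu\ge(1-\rho)\mu$, on the same event we have
$$Q(w)\le(1-\eta)\mu P(w),\qquad nP(w)\ge c\Lambda_M.\tag{A.11}$$

*Step 3: the Storey test.* Condition on training data that satisfy (A.11). Give a datapoint in cell $i$ the score $\mathbb 1[\zeta\le w_i]+\zeta'$, where $\zeta,\zeta'$ are further independent uniforms derived from its mark. There are $n'=n/2$ calibration datapoints and $m'\ge n'+1$ test datapoints.

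Take $\lambda=1-k/(n'+1)$ for a constant integer $k$. The Storey statistic $T$ then counts the test scores above the $k$-th largest calibration score. Let $Z$ be the probability under $P$ of exceeding that score. It has the ${\rm Beta}(k,n'+1-k)$ law, with mean $k/(n'+1)$ and variance at most $(\mathbb EZ)^2/k$. The Storey p-value is the distribution function of the mixture ${\rm Bin}(m',\mu Z)$, evaluated at $T$.

On the event $Z\le P(w)$, the conditional law of $T$ is ${\rm Bin}(m',ZQ(w)/P(w))$. By (A.11), this is stochastically smaller than ${\rm Bin}(m',(1-\eta)\mu Z)$. By Markov's inequality, the event fails with probability $O(k/\Lambda_M)$.

Put $t_0=\mu m'k/(n'+1)\ge\mu k$. The mixtures ${\rm Bin}(m',\mu Z)$ and ${\rm Bin}(m',(1-\eta)\mu Z)$ have means $t_0$ and $(1-\eta)t_0$. Both have variance at most $t_0+t_0^2/k\le2t_0^2/(\mu k)$. Choose $k$ with $8/(\eta^2\mu k)\le\min(\alpha,\delta/2)$.

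By Chebyshev's inequality, the test rejects whenever $T\le(1-\eta/2)t_0$. Including the randomness of the training data, this happens with probability at least $1-\delta/2-O(k/\Lambda_M)-o(1)$. Taking $\Lambda_M$ large completes the proof. ∎

### A.5 Comparison of the two sequences

*Proof of Theorem 4.7.* For $L=2$ and $u=\sinh^2t$, the expression minimized in (1) is $(1/u+2+u/\pi_{\rm th})/\mu$. Its minimum is at $u=\sqrt{\pi_{\rm th}}$, which gives the value of $\epsilon_2$. Here $g(x)=(A+B)^2x(x-1)$. Every $Y$ admissible in (3) thus has $\mathbb Eg(Y)\le0$, and Lemma A1(a) gives $\epsilon_2^{\rm conf}\le\epsilon_2$.

The variables of Lemma A1(b) satisfy
$$\mathbb EY^{L-1}(Y-1)=\mathbb EX^{L-1}(X-1)\le0,$$
so $\epsilon_L^{\rm conf}\ge\epsilon_L$. For $L\ge3$ the displayed inequality is strict, because $X$ has an atom at $x_2\in(0,1)$. The law of $Y$ then stays admissible when it is mixed, with a small weight, with any finitely supported nonnegative law of mean $\mu$. Since $\epsilon_L<\mu$, we can choose that law so that its mean of $(y-1)_+$ exceeds $\epsilon_L$. Hence $\epsilon_L^{\rm conf}>\epsilon_L$.

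*Bounds on $\epsilon_{k+1}$.* The inequalities $\coth t\ge1/t$ and $\sinh(kt)\ge kt$ give
$$\frac\mu{\epsilon_{k+1}}\ge\min_{t>0}\Big\{\frac1{t^2}+k^2+\frac{\mu k^2t^2}{\pi_{\rm th}}\Big\}=k^2+2k\sqrt{\frac\mu{\pi_{\rm th}}}\ge\frac1{\psi(k^2)} .$$
The last step uses $\sqrt\mu+\sqrt{\pi_{\rm th}}\ge1$.

Conversely, take $t^2=\psi(k^2)$. Then $t\le kt\le1$, so $f_1(t)^2\le4.2/t^2$. Also $f_2(t)^2/\pi_{\rm th}\le1.4k^2t^2/\pi_{\rm th}\le1.4/t^2$. Hence $\mu/\epsilon_{k+1}\le6/\psi(k^2)$.

*Upper bound on $\epsilon_{k+1}^{\rm conf}$.* Let $Y$ be admissible and put $D=(Y-1)_+$. By Bernoulli's inequality and the moment constraint,
$$\mathbb ED+k\,\mathbb ED^2\le\mathbb E[Y^kD]\le\mathbb E[Y^k(1-Y)_+].$$
Since $y^k(1-y)\le y/k$ on $[0,1]$, this gives $\mathbb ED\le\mu/k$. The right side is also at most $\mathbb E(1-Y)_+=\pi_{\rm th}+\mathbb ED$, which gives $\mathbb ED\le\sqrt{\pi_{\rm th}/k}$. If $\mu\ge1/2$, the two bounds together give $\mathbb ED\le2\mu\psi(k)$. If $\mu<1/2$, the first alone does.

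*Lower bound on $\epsilon_{k+1}^{\rm conf}$.* Put $a=\psi(k)/4$ and $\Gamma=((1+a)/(1-a))^k$. Then $\log\Gamma\le8ka/3\le2/3$, so $\Gamma<2$ and $\Gamma-1\le6ka$. Let $Y$ equal $1+a$, $1-a$ and $0$ with probabilities
$$\mu/3,\qquad\Gamma\mu/3,\qquad\pi_{\rm th}-\mu a(\Gamma-1)/3,$$
and let $Y=1$ otherwise. The third probability is nonnegative because $2ka^2\le\pi_{\rm th}/8$, and the three sum to at most one. We have $\mathbb EY=\mu$, $\mathbb EY^k(Y-1)=0$ and $\mathbb E(Y-1)_+=\mu\psi(k)/12$.

*Comparison of $L$ and $M$.* The equation $\mu\psi(j)=\epsilon$ has the solution $j_*=\min\{\mu/\epsilon,\ \pi_{\rm th}\mu^2/\epsilon^2\}$. Moreover, $\psi(sj)\le\psi(j)/\sqrt s$ for $s\ge1$. The bounds above therefore show that $(L-1)^2$ and $M-1$ are both within universal constant factors of $\max(1,j_*)$. ∎

## References

- J. Acharya, A. Orlitsky, A. T. Suresh and H. Tyagi. Estimating Rényi entropy of discrete distributions. *IEEE Transactions on Information Theory*, 2017.
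- M. Aliakbarpour, R. Kumar and R. Rubinfeld. Testing mixtures of discrete distributions. *COLT*, 2019.
- N. Alon and J. H. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.
- S. Bates, E. Candès, L. Lei, Y. Romano and M. Sesia. Testing for outliers with conformal p-values. *Annals of Statistics*, 2023.
- B. Bhattacharya and G. Valiant. Testing closeness with unequal sized samples. *NeurIPS*, 2015.
- G. Blanchard, G. Lee and C. Scott. Semi-supervised novelty detection. *Journal of Machine Learning Research*, 2010.
- C. L. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. *COLT*, 2022.
- I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
- P. R. Gerber, Y. Han and Y. Polyanskiy. Minimax optimal testing by classification. *COLT*, 2023.
- H. Inouzhe. Certifying total-variation contamination by betting on trimmed kernel witnesses. arXiv:2611.33039, 2026.
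- Y. Lee, E. Dobriban and E. Tchetgen Tchetgen. Finding distributions that differ, with false discovery rate control. arXiv:2505.13769, 2025.
- E. L. Lehmann. The power of rank tests. *Annals of Mathematical Statistics*, 1953.
- X. Liu and S. Oh. Minimax optimal estimation of approximate differential privacy on neighboring databases. *NeurIPS*, 2019.
- A. Marandon, L. Lei, D. Mary and E. Roquain. Adaptive novelty detection with false discovery rate guarantee. *Annals of Statistics*, 2024.
- H. Ramaswamy, C. Scott and A. Tewari. Mixture proportion estimation via kernel embeddings of distributions. *ICML*, 2016.
- S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 2009.
- P. R. Rosenbaum. An exact distribution-free test comparing two multivariate distributions based on adjacency. *Journal of the Royal Statistical Society B*, 2005.
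- H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press, 1958.
- C. Scott. A rate of convergence for mixture proportion estimation, with application to learning from noisy labels. *AISTATS*, 2015.
- G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.
- G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.
- P. Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 2011.
- M. V. Vejling, S. R. Pandey, C. A. N. Biscio and P. Popovski. Conformal data contamination tests for in-distribution data acquisition. arXiv:2507.13835, 2025.
- R. Wang and A. Ramdas. False discovery rate control with e-values. *Journal of the Royal Statistical Society B*, 2022.
- Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.
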